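# An Arrhenius law and a cubic speed limit for the convergence time of sequential noise-boosted bisquare M-estimation

Claude

*Autonomous unpublished manuscript*

We determine how many observations the sequential noise-boosted M-estimator needs to remove a large initial error $D$. We assume Gaussian system vectors, a positive symmetric unimodal background density, a bisquare score with fixed threshold, and injected noise that keeps the weights non-negative. All orders hold in probability as $D\to\infty$. A fixed injected noise determines the logarithm of the convergence time, to leading order, through one number $\Theta$ that acts as a temperature. For a Cauchy background of intensity $\sigma_\omega$ and injected noise of finite variance, the time has the exact order $D^{1+(4/\pi-1)\sigma_\omega^2/\Theta}\exp(\sqrt{2/\pi}\,\sigma_\omega D/\Theta)$. For power-law backgrounds of index $0<\alpha<2$, Gaussian injection has a resonant range of intensities, and its best time has order $D^{\max\{3,\,4-3\alpha/2\}}$. No injected noise, even if adapted to past data, beats the order $D^3$. For each such power-law background, an explicit schedule of increasing noise attains $D^3$ without knowledge of $D$.

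**Keywords:** sequential estimation, noise-boosted M-estimation, convergence time, stochastic resonance

## 1. Introduction

M-estimators protect a regression against impulsive noise by giving little weight to large residuals [1,2]. For streaming data, these weights can be inserted into recursive least squares [3,4]. A large residual, however, may come from a poor current estimate instead of an outlier. A redescending score then discards the observations that would correct the estimate, and a sequential algorithm never revisits them.

Existing theory does not appear to measure this cost. Chan and Zou [4] analyzed the mean and mean-square behavior of the recursive least M-estimate algorithm in contaminated Gaussian noise. Stochastic approximation with gains of order $1/n$ is known to be slow when the gain is badly scaled [5]. Global convergence rates have been proved for batch reweighting with suitably decreased smoothing [6,7]. Online guarantees exist for robust gradient descent [8] and for a one-pass Huber update [9]. Annealing has also been used to make batch redescending estimators less sensitive to their starting point [10].

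Noise injection offers another remedy. It can improve the efficiency of M-estimators [11] and accelerate expectation-maximization [12]. Zhang, Pan, Duan, Chapeau-Blondeau and Abbott [13] built it into the sequential algorithm and gave a criterion for it to reduce the asymptotic variance factor. With bisquare threshold $2$ and standard Cauchy noise, their simulated mean square error (MSE) fell from $0.8775$ to $0.03$. Yet direct integration shows that the variance factor without injection is about $2.56$, against the Cramér–Rao value $2$. Most of the observed gain must therefore have another source. They also found a non-monotonic dependence of the convergence time on the injected intensity, but their convergence theorem gives no rate.

In this paper, we ask how long the recursion takes to forget a distant start, and how much injected noise can shorten this time. We give matching upper and lower bounds for fixed noise, optimally tuned Gaussian noise, and the best noise schedule. To our knowledge, they are new even without injection. The proofs draw on the mean-field view of recursive algorithms [14], telescoping sums of the kind used for least squares [15], and the matrix exponential method [16,17]. The main new step is a two-sided comparison of the random matrix recursion with a scalar integral, which remains accurate over exponentially many observations.

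## 2. Model and algorithm

### 2.1. Sequential noise-boosted M-estimation

The observations are

$$x_n=h_n^\top\theta+\omega_n,\qquad \theta\in\mathbb R^p, \tag{1}$$

where all $h_n\sim N(0,I_p)$ and $\omega_n$ are independent. Throughout, the density $f$ of $\omega_n$ is positive, even and non-increasing on $(0,\infty)$.

For a fixed threshold $\gamma$, let $w_0(x)=(1-x^2/\gamma^2)_+^2$, so that $\psi(x)=xw_0(x)$ is the bisquare score. A symmetric injected noise $\eta$ produces the score and weight

$$\tilde\psi(x)=E\psi(x+\eta),\qquad w(x)=\tilde\psi(x)/x. \tag{2}$$

We call $\eta$ *admissible* if $w\ge0$, which keeps the matrix $\Sigma_n$ below positive definite. Zero noise and all symmetric unimodal noises are admissible.

With $e_n=x_n-h_n^\top\hat\theta_{n-1}$ and $\lambda_n=w(e_n)$, the algorithm of Ref. [13] is

$$\Sigma_n^{-1}=\Sigma_{n-1}^{-1}+\lambda_nh_nh_n^\top,\qquad \hat\theta_n=\hat\theta_{n-1}+\Sigma_nh_n\tilde\psi(e_n),\qquad \Sigma_0=kI. \tag{3}$$

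### 2.2. Convergence time and noise temperature

For a tolerance $\varepsilon>0$, define

$$D=|\hat\theta_0-\theta|,\qquad T=\inf\{n:|\hat\theta_n-\theta|\le\varepsilon\}. \tag{4}$$

We let $D\to\infty$ with $p,\gamma,k,\varepsilon$ and $f$ fixed. For the usual start $\hat\theta_0=0$, this is the limit of a strong signal. We write $X\lesssim_P Y$ if $X/Y$ is bounded in probability, and $X\asymp_P Y$ if this holds in both directions.

The *temperature* of an admissible noise is the variance of its normalized weight,

$$\Theta=\frac{\int x^2w(x)\,dx}{\int w(x)\,dx}. \tag{5}$$

**Proposition 1** Without injection, $\Theta=\gamma^2/7$. Every non-zero admissible noise gives $\Theta>\gamma^2/7$. Gaussian noise of standard deviation $\sigma$ gives $\Theta\ge\sigma^2$, and $\Theta/\sigma^2\to1$ as $\sigma\to\infty$.

**Proof** See Appendix A.

### 2.3. Convergence time under a fixed injected noise

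The background enters through a truncated variance and its logarithmic integral,

$$V(r)=E\big[\omega^2e^{-\omega^2/(2r^2)}\big],\qquad U(D)=\int_1^DV(r)\,\frac{dr}{r}. \tag{6}$$

**Theorem 1** Fix an admissible noise $\eta$.

(a) In probability,

$$\frac{\log T}{\max\{3\log D,\ \log D+U(D)/\Theta\}}\longrightarrow1. \tag{7}$$

(b) If $E\eta^2<\infty$ and the background is Cauchy with intensity $\sigma_\omega$, then

$$T\asymp_P D^{\,1+(4/\pi-1)\sigma_\omega^2/\Theta}\exp\left(\sqrt{\frac2\pi}\,\frac{\sigma_\omega D}{\Theta}\right). \tag{8}$$

(c) If $E\eta^2<\infty$ and $E|\omega|^{2+\delta}<\infty$ for some $\delta>0$, then, with $v=E\omega^2$,

$$T\asymp_P\begin{cases}D^{1+v/\Theta},&\Theta<v/2,\\ D^3\log D,&\Theta=v/2,\\ D^3,&\Theta>v/2.\end{cases} \tag{9}$$

**Proof** See Appendix C.

Equation (8) has the Arrhenius form, with a barrier proportional to $D$, although the mean score has no spurious zero. Informally, outliers that happen to agree with the wrong estimate receive full weight. They shrink $\Sigma_n$, so the algorithm becomes confident before it becomes correct.

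For example, if $f(x)\sim c_f|x|^{-1-\alpha}$ with $0<\alpha<2$, as for symmetric stable noise, Eq. (7) gives

$$\log T\sim\frac{2^{1-\alpha/2}\,\Gamma(1-\alpha/2)\,c_f}{(2-\alpha)\,\Theta}\,D^{2-\alpha}$$

in probability. By Proposition 1, every non-zero admissible noise then accelerates convergence by a factor exponential in $D^{2-\alpha}$, whatever the sign of the variance discriminant of Ref. [13]. The choice $\gamma=\sigma=2$ made there divides the exponent by at least $7$.

## 3. Optimization of the injected noise

We now let the noise depend on $D$ or on time. We call the background *power-law of index $\alpha$* if

$$f(x)\asymp(1+|x|)^{-1-\alpha},\qquad 0<\alpha<2. \tag{10}$$

### 3.1. Gaussian injection and stochastic resonance

**Theorem 2** Assume Eq. (10). There are constants $0<c<C$ such that, for Gaussian injection of any intensity $\sigma=\sigma(D)\ge0$,

$$(D^3+D\sigma^3)\,e^{cJ}\lesssim_P T\lesssim_P(D^3+D\sigma^3)\,e^{CJ},\qquad J=\frac{D^{2-\alpha}}{(1+\sigma)^2}. \tag{11}$$

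The smallest attainable order is $D^{\max\{3,\,4-3\alpha/2\}}$, and $\sigma=D^{1-\alpha/2}$ attains it.

**Proof** See Appendix C.

Thus, for large $D$, the convergence time has a resonance of the kind seen numerically in Ref. [13]. In a Cauchy background, the time is cubic exactly when $D^{1/2}\lesssim\sigma\lesssim D^{2/3}$. For $\alpha<2/3$, no constant Gaussian intensity gives cubic time.

### 3.2. The best injected noise

**Theorem 3** (a) Let an admissible noise law be chosen at each step, using $\theta$ and all earlier observations in any way. Then $\Pr(T\ge cD^3)\to1$, where $c>0$ depends only on $k$ and $\gamma$.

(b) Assume Eq. (10), and fix $q$ with $2-\alpha<q<2$. At step $n$, use in Eq. (2) the law of

$$\eta_n=n^{1/3}\,W^{1/q}Z, \tag{12}$$

where $W$ is uniform on $(0,1)$ and $Z$ is an independent standard normal variable. Then $T\asymp_P D^3$.

**Proof** See Appendix C.

The schedule (12) requires only a lower bound on $\alpha$. In contrast to annealing, its noise level increases with time.

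The time $T$ is not merely that of a chance visit. In Theorems 1, 2 and 3(b), the error stays below $2\varepsilon$ at all later times with probability tending to one (Appendix C).

## 4. Conclusion

For the bisquare recursion with Gaussian system vectors, injected noise changes the order of the convergence time. In a power-law background, every fixed admissible noise leaves this time exponential in $D^{2-\alpha}$. The schedule (12) reduces it to $D^3$, which is optimal among admissible noises at a fixed threshold and initial matrix.

Several questions remain. Our lower bounds transfer to an MSE criterion, since $\mathrm{MSE}[n]\ge\varepsilon^2\Pr(T>n)$, but the upper bounds are proved only in probability. We have not treated monotone scores, negative weights or non-Gaussian system vectors. It would also be useful to combine the schedule (12) with a later phase tuned for asymptotic variance.

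## Appendix A: Noise-boosted weights and their averages

Let $Z$ be standard normal with density $\varphi$, and let $\varphi_s$ be the density of $sZ$. Auxiliary random variables are independent. Constants $c,C$ may change between lines and never depend on $D$ or $n$. We use the fact that convolution preserves symmetric unimodality [18].

Put $\kappa(x)=(\gamma^2/6)(1-x^2/\gamma^2)_+^3$ and $\tilde\kappa(x)=E\kappa(x+\eta)$. Since $\tilde\psi=-\tilde\kappa'$, admissibility means that $\tilde\kappa$ is unimodal. Uniformly over admissible noises,

$$0\le w\le1,\qquad x^2w(x)\le C_0,\qquad \int x^2w=\int\tilde\kappa=A:=\frac{16\gamma^3}{105}. \tag{A1}$$

The first bound follows from $|\psi'|\le1$, and the identity follows from Tonelli's theorem. For the second bound, note that $|\psi(x)|\le C[\kappa(x-\gamma/2)+\kappa(x+\gamma/2)]$. Hence $\tilde\psi(x)\le2C\tilde\kappa(x/2)\le2CA/x$ for $x\ge\gamma$. In particular, $\tilde\psi^2\le C_0w$.

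Write $B=\int w$, so that $\Theta=A/B$.

**Proof of Proposition 1** With $t=|\eta|$,

$$B=E\int_0^\infty\frac{\psi(t+x)-\psi(t-x)}{x}\,dx=\int w_0+E\int_0^\infty\frac{t\,[w_0(t+x)-w_0(t-x)]}{x}\,dx.$$

Fubini's theorem applies because the first integrand is bounded by $2$ and supported on a set of length at most $4\gamma$. The last integral is strictly negative for $t>0$, and $\int w_0=16\gamma/15$. This proves the first two claims.

For Gaussian noise, we use the classical relation between radial functions and their projections [19]. A radial function on $\mathbb R^3$ with profile $g$ has integral $2\pi\int_{|x|}^\infty tg(t)\,dt$ over the plane $x_1=x$. For $g=w_0$, this is $2\pi\kappa(x)$. After convolution with $N(0,\sigma^2I_3)$ it is $2\pi\tilde\kappa(x)$, so the convolved function has profile $w$. Evaluation on the first axis gives

$$w=\varphi_\sigma*\bar w,\qquad \bar w(x)=Ew_0\Big(\sqrt{x^2+\sigma^2(Z_2^2+Z_3^2)}\Big), \tag{A2}$$

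with $Z_2,Z_3$ standard normal. Consequently,

$$\sigma^2B=\frac1{2\pi}\int_{\mathbb R^3}w_0(|\mathbf x|)\,e^{-(x_2^2+x_3^2)/(2\sigma^2)}\,d\mathbf x,$$

which increases to $A$ as $\sigma\to\infty$. ∎

Define

$$m_j(r)=E[Z^jw(\omega-rZ)],\qquad a=m_0,\qquad b=m_2,\qquad \beta(r)=E\tilde\psi'(\omega-rZ).$$

Let $|u|=r$, $e=\omega-h^\top u$ and $\lambda=w(e)$, and let $\Pi$ be the orthogonal projection onto $u$. Gaussian integration by parts and rotational symmetry give

$$E[h\tilde\psi(e)]=-\beta(r)u,\qquad E[\lambda hh^\top]=b(r)\Pi+a(r)(I-\Pi). \tag{A3}$$

If $\zeta$ has density $\tilde\kappa/A$, then for $r>0$,

$$\beta(r)=-\int\tilde\psi\,(f*\varphi_r)'=-\frac{A}{r^3}\,E\varphi''\Big(\frac{\zeta-\omega}{r}\Big). \tag{A4}$$

Since $(f*\varphi_r)'<0$ on $(0,\infty)$ and $|\varphi''|\le\varphi(0)$, we have $0<\beta(r)\le A\varphi(0)r^{-3}$. For a fixed noise, $\beta(r)\sim A\varphi(0)r^{-3}$ as $r\to\infty$.

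Call a family of weights *regular* if, for one constant $K\ge1$ and all $r\ge0$,

$$m_4\le Kb,\qquad b\le Ka,\qquad a\le K(1+r^2)b. \tag{A5}$$

The matrix $E[\lambda|h|^2hh^\top]$ has eigenvalue $m_4+(p-1)b$ along $u$ and $b+(p+1)a$ orthogonally to $u$. Regularity therefore implies

$$E[\lambda|h|^2hh^\top]\preceq K'E[\lambda hh^\top],\qquad K'=K+p+1. \tag{A6}$$

**Lemma 1** We have $0\le rV'(r)\le3V(r)$. The weight of a fixed admissible noise is regular. As $r\to\infty$, it satisfies $b/a\to0$ and

$$b(r)=B\varphi(0)r^{-3}\,[V(r)+\Theta+o(1)]. \tag{A7}$$

The term $o(1)$ is $O(r^{-\delta})$ if $E\eta^2<\infty$ and $E|\omega|^\delta<\infty$, where $0<\delta\le1$.

**Proof** Put $g_j(x)=x^j\varphi(x)$. Chebyshev's association inequality under the density $g_2$ gives $\int g_4(z)f(rz)\,dz\le3\int g_2(z)f(rz)\,dz$. Thus $Eg_4(\omega/r)\le3Eg_2(\omega/r)$, which is the bound on $V'$.

Let $\xi$ have density $w/B$. Then $m_j=(B/r)Eg_j((\omega+\xi)/r)$. Since $E\xi=0$, Taylor's formula gives

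$$\frac rB\,m_j=Eg_j(\omega/r)+\frac1{r^2}E\left[\xi^2\int_0^1(1-s)\,g_j''\Big(\frac{\omega+s\xi}{r}\Big)ds\right].$$

Dominated convergence gives Eq. (A7), $a\sim B\varphi(0)/r$ and $m_4=O(b)$. Since $V=o(r^2)$, we obtain $b/a\to0$ and Eq. (A5) for large $r$. For bounded $r$, use continuity and positivity of the $m_j$.

Finally, $E\eta^2<\infty$ implies $\int x^4w=3\int x^2\tilde\kappa<\infty$. The last claim then follows from $|g_2''(x)-g_2''(0)|\le C|x|^\delta$. ∎

**Lemma 2** Assume Eq. (10). The weights of all centered Gaussian noises and their mixtures form a regular family, with $b\le a$. For Gaussian noise, uniformly in $\sigma\ge0$ and $r\ge\varepsilon$,

$$\sup w\le\frac{C}{(1+\sigma)^3},\qquad \beta\asymp\frac1{(r+\sigma)^3},\qquad b-\beta\asymp\frac{1}{(1+\sigma)^2(r+\sigma)^{1+\alpha}}. \tag{A8}$$

**Proof** By Eq. (A2), these weights are symmetric unimodal, and hence so is $m=w*f$. Since $m_j=E[Z^jm(rZ)]$, Chebyshev's inequality gives $b\le a$ and $m_4\le3b$.

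Equation (10) gives $m(2)\ge cm(0)$ uniformly in $w$. With $t=1/(1+r)$,

$$E[m(rZ);|Z|<t]\le Cm(2)\Pr(t\le|Z|\le2t)\le CE[m(rZ);|Z|\ge t].$$

The last expectation is at most $b/t^2$, which proves regularity.

For Gaussian noise, the proof of Proposition 1 gives $B=\int\bar w\asymp(1+\sigma)^{-2}$. Together with Eq. (A2) and $w\le1$, this bounds $\sup w$. Put $\varrho=(r^2+\sigma^2)^{1/2}$. Then $\beta(r)$ equals the noiseless coefficient at $\varrho$, so $\beta\asymp\varrho^{-3}$.

Next, $\omega=(\omega-rZ)+rZ$ and Gaussian integration by parts give

$$b-\beta=r^{-1}E[Z\omega\,w(\omega-rZ)]=-E[\omega\,(\bar w*\varphi_\varrho)'(\omega)].$$

The density $\bar w/B$ is a mixture of uniform densities $\pi_t$ on $[-t,t]$, with $0<t\le\gamma$. For each of them,

$$-x(\pi_t*\varphi_\varrho)'(x)=x\varphi_\varrho(x)\,e^{-t^2/(2\varrho^2)}\,\frac{\sinh(tx/\varrho^2)}{t}.$$

This lies between $cx^2\varrho^{-2}\varphi_\varrho(x)$ and $x^2\varrho^{-2}\varphi_\varrho(x)e^{\gamma|x|/(\varepsilon\varrho)}$. By Eq. (10), both have integral of order $\varrho^{-1-\alpha}$ against $f$. ∎

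## Appendix B: Comparison of the recursion with a scalar integral

Here the weights are deterministic and belong to one regular family, but may depend on $n$ and $D$. Put

$$u_n=\hat\theta_n-\theta,\qquad r_n=|u_n|,\qquad z_n=\Sigma_n^{-1}u_n,\qquad \ell_n=\lambda_{\min}(\Sigma_n^{-1}).$$

Let $E_n$ denote expectation given the first $n$ observations. Let $a_n,b_n,\beta_n$ be the coefficients of the weight used at step $n+1$, evaluated at $r_n$. Set

$$\underline b_n=\min(a_n,b_n),\qquad S_n=\sum_{j<n}\underline b_j,\qquad y_n=\beta_n\,\frac{u_n^\top\Sigma_nu_n}{r_n^2}.$$

The Cauchy–Schwarz inequality gives $r_n^4\le(u_n^\top\Sigma_nu_n)\,r_n|z_n|$. Therefore

$$\frac{\beta_nr_n}{|z_n|}\le y_n\le\frac{\beta_n}{\ell_n},\qquad |z_n|\ge\ell_nr_n\ge\frac{r_n}{k}. \tag{B1}$$

For deterministic $g\in C^1[\varepsilon,2D]$, write $\|g\|=\sup_r(|g(r)|+|g'(r)|)/r$. All $O_P$ terms below are uniform in $n$.

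**Lemma 3** We have $\sup_nr_n\le D+O_P(1)$. For $n\le T$,

$$\sum_{j<n}g(r_j)\,y_j=\int_{r_n\vee\varepsilon}^Dg(r)\,\frac{dr}{r}+O_P(\|g\|). \tag{B2}$$

**Proof** Let $\Delta_n=\operatorname{tr}(\Sigma_n-\Sigma_{n+1})$, and omit the index $n+1$ on $h,e,\lambda$. With $Q=\lambda|\Sigma_nh|^2$, the matrix inversion lemma gives $\Delta_n=Q/(1+\lambda h^\top\Sigma_nh)$. Equations (A1) and (A3) yield

$$|u_{n+1}-u_n|^2\le C_0\Delta_n,\qquad \sum_n\Delta_n\le\operatorname{tr}\Sigma_0, \tag{B3}$$

$$\big|E_n(u_{n+1}-u_n)+\beta_n\Sigma_nu_n\big|=\big|E_n[(\Sigma_n-\Sigma_{n+1})h\tilde\psi(e)]\big|\le\sqrt{C_0}\,E_n[|h|\Delta_n]. \tag{B4}$$

These two displays do not require regularity.

By Eq. (A6), $E_n[Q|h|^2]\le K'E_nQ$. Jensen's inequality under the measure tilted by $Q$ gives

$$E_n[|h|\Delta_n]\le\sqrt{K'}\,E_nQ,\qquad E_n\Delta_n\ge\frac{E_nQ}{1+kK'}.$$

Thus the right side of Eq. (B4) is at most $CE_n\Delta_n$.

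Suppose that $F$ has a gradient bounded by $G$ and Lipschitz with constant $G$. Taylor's formula gives

$$F(u_n)-F(u_0)=-\sum_{j<n}\beta_j\nabla F(u_j)^\top\Sigma_ju_j+R_n,\qquad E\sup_n|R_n|\le CG\sqrt{\operatorname{tr}\Sigma_0}. \tag{B5}$$

Indeed, the quadratic remainders and the errors (B4) have expected absolute sum at most $CG\operatorname{tr}\Sigma_0$, and $\operatorname{tr}\Sigma_0\le pk$. The rest of $R_n$ is a martingale of total variance at most $C_0G^2\operatorname{tr}\Sigma_0$, to which Doob's inequality applies.

First take $F$ radial, with radial derivative $\min(r/\varepsilon,1)$. The drift in Eq. (B5) is non-positive, which proves the first claim. In particular, $\sup_nr_n\le2D$ with probability tending to one, and we work on this event from now on.

Next take the radial derivative $g(r)/r$ on $[\varepsilon,2D]$. Extend it linearly to zero on $[0,\varepsilon]$ and constantly beyond $2D$. Then $G\le C\|g\|$, and Eq. (B5) gives Eq. (B2). ∎

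**Lemma 4** We have

$$\frac{1+S_n}{\ell_n}=O_P(1),\qquad \sum_{j<n}\frac{\underline b_j}{\ell_j}\le\log(1+S_n)+O_P(1), \tag{B6}$$

and, for $n\le T$,

$$\log|z_n|\le\log D+\sum_{j<n}\frac{(b_j-\beta_j)_+\,r_j}{|z_j|}+O_P(1). \tag{B7}$$

**Proof** Put $X=\lambda hh^\top$, and let $0<\tau\le1/K'$. Since $e^{-\tau X}\preceq I-\tau X+\tau^2X^2/2$, Eqs. (A3) and (A6) give

$$E_ne^{-\tau X}\preceq\exp[-\tau(1-K'\tau/2)\,\underline b_n]\,I.$$

We use the Golden–Thompson inequality $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$ for symmetric matrices. It shows that

$$e^{\tau(1-K'\tau/2)S_n}\operatorname{tr}e^{-\tau\Sigma_n^{-1}}$$

is a non-negative supermartingale starting below $p$. By the maximal inequality, with probability at least $1-pe^{-x}$,

$$\ell_n\ge S_n-K'\tau S_n/2-x/\tau\quad\text{for all }n.$$

Take a union bound over $\tau=2^{-i}/K'$ and $x=x_0+i$, for $i\ge0$. Choosing $2^i\asymp\sqrt{1+S_n}$ gives $\ell_n\ge S_n-O_P(1)(1+S_n)^{2/3}$. Since also $\ell_n\ge1/k$,

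$$\ell_n^{-1}\le(1+S_n)^{-1}+O_P(1)\,(1+S_n)^{-4/3}.$$

The increments of $S_n$ are at most $1$. Comparison with integrals proves Eq. (B6) and, since $b_j\le K\underline b_j$, also $\sum_jb_j/\ell_j^2=O_P(1)$.

Equation (3) gives $z_{n+1}-z_n=\lambda hh^\top u_n+h\tilde\psi(e)$, with conditional mean $(b_n-\beta_n)u_n$. For $n<T$, Eqs. (A1), (A5) and (A6) bound its conditional second moment by $Cr_n^2b_n$. Since $0\le u_n^\top z_n\le r_n|z_n|$,

$$E_n|z_{n+1}|^2\le|z_n|^2\exp\left(\frac{2(b_n-\beta_n)_+\,r_n}{|z_n|}+\frac{Cb_n}{\ell_n^2}\right).$$

The maximal inequality for the corresponding supermartingale, stopped at $T$, proves Eq. (B7). ∎

**Lemma 5** Let $\nu\in C^1[\varepsilon,2D]$ and $\Lambda(r)=\int_r^D\nu(s)\,ds/s$. Let $R$ denote a term $O_P(1+\|\nu\|)$.

(i) If $\nu\le\min(a,b)/\beta$ for every weight used, then

$$y_n^{-1}\ge\frac{e^{\Lambda(r_n)-R}}{\beta_n}\quad(n<T),\qquad 1+T\sup w\ge e^{\Lambda(\varepsilon)-R}.$$

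If $T<\infty$, then also $\ell_T\ge e^{\Lambda(\varepsilon)-R}$.

(ii) If $\nu\ge\max(1,b/\beta)$ for every weight used, then

$$y_n^{-1}\le\frac{e^{\Lambda(r_n)+R}}{\beta_n}\quad(n<T).$$

**Proof** In case (i), $\nu(r_j)y_j\le\underline b_j/\ell_j$. Equations (B2) and (B6) show that both $1+S_n$ and $\ell_n$ are at least $e^{\Lambda(r_n\vee\varepsilon)-R}$. Now use Eq. (B1) and $S_n\le n\sup w$.

In case (ii), the summand in Eq. (B7) is at most $(\nu(r_j)-1)y_j$. Equation (B2) gives $|z_n|\le r_ne^{\Lambda(r_n)+R}$, and Eq. (B1) finishes the proof. ∎

We convert these estimates into times through

$$T=\sum_{n<T}y_n^{-1}\,y_n. \tag{B8}$$

An upper bound on $y_n^{-1}$ by a multiple of $g(r_n)$ bounds this sum by Eq. (B2), and in particular shows that $T$ is finite. Lower bounds are converted in the same way.

## Appendix C: Proofs of the convergence-time theorems

**Proof of Theorem 3(a)** Let $N=\lfloor D^3/(16kA\varphi(0))\rfloor$. While $r_n\ge D/2$, Eq. (A4) gives $|\beta_n\Sigma_nu_n|\le4kA\varphi(0)/D^2$. These terms total at most $D/4$ in $N$ steps.

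By Eq. (B3), the martingale part of $u_n$ is $O_P(1)$. The errors (B4) up to time $N$ have expected sum at most $CE\max_{n\le N}|h_n|=O(\sqrt{\log D})$. Hence $r_n\ge D/2$ for all $n\le N$, with probability tending to one. ∎

**Proof of Theorem 1(a)** Let $L$ be the denominator in Eq. (7). By Lemma 1 and Eq. (A4),

$$b/\beta=(1+o(1))(1+V/\Theta),$$

and $b\le a$ for large $r$. For $0<\delta<1$ and sufficiently large $C_\delta$, the functions

$$\nu_\pm(r)=(1\pm\delta)(1+V(r)/\Theta)\pm C_\delta/r$$

therefore satisfy the upper and lower hypotheses of Lemma 5, respectively.

Since $0\le rV'\le3V$, we have $V(2D)\le64V(D/2)\le CU(D)$. Splitting the supremum at an arbitrarily large fixed radius gives $\sup_{\varepsilon\le r\le2D}V(r)/r=o(L)$. Thus $\|\nu_\pm\|=o(L)$. Lemma 5(i) and Theorem 3(a) now give $\log T\ge(1-\delta)L-o_P(L)$.

For the upper bound, consider

$$H(r)=3\log r+\int_r^D\Big(1+\frac{V(s)}{\Theta}\Big)\frac{ds}{s}.$$

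If $E\omega^2\le2\Theta$, then $H$ is non-decreasing. Otherwise, it is non-increasing beyond a fixed radius. In both cases, $H\le L+C$ on $[\varepsilon,2D]$. Lemma 5(ii) gives $\log y_n^{-1}\le(1+\delta)L+o_P(L)$, while Eq. (B2) gives $\sum_{n<T}y_n\le\log D+O_P(1)$. Apply Eq. (B8) and let $\delta\downarrow0$. ∎

**Proof of Theorem 1(b)** Put $d=\sqrt{2/\pi}\,\sigma_\omega$. Direct integration gives

$$V(r)=dr-\sigma_\omega^2Ee^{-\omega^2/(2r^2)}=dr-\sigma_\omega^2+O(r^{-1}).$$

Substitute $-\varphi''(x)=\varphi(0)E[Z^2\cos(xZ)]$ into Eq. (A4). Since $E\zeta^2<\infty$,

$$\frac{r^3\beta(r)}{A\varphi(0)}=E\big[Z^2e^{-\sigma_\omega|Z|/r}\cos(\zeta Z/r)\big]=1-\frac{2d}{r}+O(r^{-2}).$$

Lemma 1 with $\delta=1/2$ now yields

$$\frac b\beta=\frac{dr}{\Theta}+1+\frac{2d^2-\sigma_\omega^2}{\Theta}+O(r^{-1/2}).$$

Define $\nu_\pm$ by replacing the remainder with $\pm Cr^{-1/2}$. Then $\|\nu_\pm\|=O(1)$, and both $e^{\Lambda_\pm(\varepsilon)}$ have the order stated in Eq. (8).

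Lemma 5(i) gives the lower bound. Since $r^3e^{-dr/\Theta}\le C/r$, Lemma 5(ii) gives $y_n^{-1}\lesssim_P e^{\Lambda_+(\varepsilon)}/r_n$. Equations (B8) and (B2), with $g(r)=1/r$, give the upper bound. ∎

**Proof of Theorem 1(c)** We may take $\delta\le1$. Then $V(r)=v+O(r^{-\delta})$, and Eqs. (A4) and (A7) give $b/\beta=\nu_0+O(r^{-\delta})$, where $\nu_0=1+v/\Theta$. Lemma 5 with $\nu_\pm=\nu_0\pm Cr^{-\delta}$ gives

$$y_n^{-1}\asymp_P D^{\nu_0}r_n^{3-\nu_0}.$$

By Eq. (B2),

$$\sum_{n<T}r_n^{3-\nu_0}y_n\le\int_\varepsilon^Dr^{2-\nu_0}\,dr+O_P(1+D^{2-\nu_0}).$$

This proves all three upper bounds. Once $T$ is finite, the display is an equality. If $\nu_0\le3$, the integral dominates the error and gives the matching lower bound. If $\nu_0>3$, use $1+T\ge e^{\Lambda_-(\varepsilon)-R}$. ∎

**Proof of Theorem 2** Write $s=1+\sigma$. By Lemma 2, we may apply Lemma 5 with

$$\nu_-=1+c\,r^{2-\alpha}s^{-2},\qquad \nu_+=1+C\,(r^{2-\alpha}s^{-2}+s^{-\alpha}).$$

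Here $\|\nu_\pm\|=O(1+J/D)$, so $R=O_P(1)+o_P(J)$. Moreover, $s^{-\alpha}\log(D/\varepsilon)\le CJ^{\alpha/2}\le C(1+J)$. Consequently,

$$y_n^{-1}\lesssim_P e^{CJ}D\,(r_n^2+\sigma^3/r_n).$$

Equations (B8) and (B2) give the upper bound in Eq. (11).

Lemma 5(i) and $\sup w\le Cs^{-3}$ give $T\gtrsim_P Ds^3e^{cJ}$. For $D/4\le r_n\le D/2$, the same lemma gives $y_n^{-1}\gtrsim_P D^3e^{cJ}$. Apply Eq. (B2) to $g(r)=\chi(r/D)$, where $0\le\chi\le1$ is smooth, non-zero and supported in $[1/4,1/2]$. The integral is a positive constant and $\|g\|=O(1/D)$. Hence $T\gtrsim_P D^3e^{cJ}$.

Finally, $Ds^3e^{cJ}=D^{4-3\alpha/2}J^{-3/2}e^{cJ}$, and $J^{-3/2}e^{cJ}$ has a positive minimum. Taking $J\asymp1$ proves the last assertion. ∎

**Proof of Theorem 3(b)** At step $n$, the noise is a mixture of Gaussians whose standard deviation has density $qs^{q-1}n^{-q/3}$ on $(0,n^{1/3})$. The coefficients $b$ and $\beta$ are linear in the noise law. Since $\int_0^\infty s^{q-1}(1+s)^{-2}\,ds<\infty$, Lemma 2 gives, for $r\ge\varepsilon$,

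$$\beta(r)\ge cr^{-3}\min\{1,r^qn^{-q/3}\},\qquad 0\le b(r)-\beta(r)\le Cr^{-1-\alpha}n^{-q/3}. \tag{C1}$$

Put $\delta=q+\alpha-2>0$. If $r\le n^{1/3}$, then $b-\beta\le Cr^{-\delta}\beta$. If $r>n^{1/3}$, then $b-\beta\le Cn^{-1-\delta/3}$. By Eqs. (B1) and (B2), the sum in Eq. (B7) is at most

$$C\sum_{j<T}r_j^{-\delta}y_j+C\sum_{n\ge1}n^{-1-\delta/3}=O_P(1).$$

Thus $|z_n|=O_P(D)$ for $n\le T$.

For $8D^3\le n<T$, we have $r_n\le2D\le n^{1/3}$. Equations (B1) and (C1) then give $(n+1)^{-q/3}\le C|z_n|\,r_n^{2-q}y_n$. Summing with Eq. (B2),

$$\sum_{8D^3\le n<T}(n+1)^{-q/3}=O_P(D^{3-q}).$$

Hence $T=O_P(D^3)$. Part (a) gives the matching lower bound. ∎

**Behavior after time $T$** In each case, Lemma 5(i) shows that $\ell_T\to\infty$ in probability. Use $\nu_-$ for Theorem 1, and $\nu=1$ for Theorems 2 and 3(b). Restart Eq. (B5) at time $T$, conditionally on the past, with radial derivative $\min(r/\varepsilon,1)$. The drift is non-positive, and the supremum of the error has conditional mean at most $C\sqrt{p/\ell_T}$. Therefore $\sup_{n\ge T}r_n\le\varepsilon+o_P(1)$.

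## References

[1] Huber P J 1964 *Ann. Math. Stat.* **35** 73

[2] Maronna R A, Martin R D and Yohai V J 2006 *Robust Statistics: Theory and Methods* (New York: Wiley)

[3] Zou Y X, Chan S C and Ng T S 2000 *IEEE Signal Process. Lett.* **7** 324

[4] Chan S C and Zou Y X 2004 *IEEE Trans. Signal Process.* **52** 975

[5] Nemirovski A, Juditsky A, Lan G and Shapiro A 2009 *SIAM J. Optim.* **19** 1574

[6] Mukhoty B, Gopakumar G, Jain P and Kar P 2020 arXiv:2006.14211

[7] Peng L, Kümmerle C and Vidal R 2022 arXiv:2208.11846

[8] Guo Z C, Christmann A and Shi L 2023 arXiv:2304.10060

[9] Wang J, Zhang Y J, Zhao P and Zhou Z H 2025 arXiv:2503.00419

[10] Frühwirth R and Waltenberger W 2010 arXiv:1006.3707

[11] Pan Y, Duan F, Chapeau-Blondeau F and Abbott D 2018 *IEEE Trans. Signal Process.* **66** 1953

[12] Osoba O, Mitaim S and Kosko B 2013 *Fluct. Noise Lett.* **12** 1350012

[13] Zhang L, Pan Y, Duan F, Chapeau-Blondeau F and Abbott D 2026 *Chin. Phys. B* **35** 030204

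[14] Ljung L 1977 *IEEE Trans. Autom. Control* **22** 551

[15] Lai T L and Wei C Z 1982 *Ann. Stat.* **10** 154

[16] Ahlswede R and Winter A 2002 *IEEE Trans. Inf. Theory* **48** 569

[17] Tropp J A 2011 *Electron. Commun. Probab.* **16** 262

[18] Wintner A 1938 *Asymptotic Distributions and Infinite Convolutions* (Ann Arbor: Edwards Brothers)

[19] Matheron G 1973 *Adv. Appl. Probab.* **5** 439
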